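# THE PRICE OF AN UNKNOWN METRIC IN EQUILIBRIUM PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We determine the cost of not knowing the right change of variables for a monotone variational inequality. The feasible set lies in a ball of radius $R$. The operator is monotone on the whole space, has norm at most $\Lambda R$ at the center of the ball, and is 1-Lipschitz in a metric with at most $k$ eigenvalues above $\lambda$ and none above $\Lambda$. Let $\tau=\lambda R^2/\varepsilon\geqslant1$, where $\varepsilon$ is the required accuracy. Up to logarithmic factors, $k+\tau$ evaluations of the operator suffice when the metric is given, and $k\tau$ suffice when it is not. Both bounds are optimal, up to logarithmic factors, for deterministic methods on a ball, provided that $\tau\geqslant200$, $\Lambda\geqslant150k^2\tau\lambda$, and the dimension is at least $4k\tau$. For gradients of convex functions, affine operators, and their sums, space dilation attains the smaller bound without being given the metric.

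**Keywords:** equilibrium programming, extra-proximal method, space dilation, oracle complexity.

Variable-metric methods rest on the expectation that a good change of variables can be discovered during the computation. Budak [1] carried this idea from optimization to equilibrium programming, citing the success of quasi-Newton and space-stretching methods. He proved convergence of a continuous extra-proximal method in a prescribed Hessian metric. His results leave two questions open: how much acceleration can a good metric provide, and can that acceleration be obtained when the metric has to be found?

The classical bounds give no answer. Extragradient methods need $O(\Lambda R^2/\varepsilon)$ evaluations [2], so a single stiff direction determines the estimate. Cutting-plane bounds [3, 4] are logarithmic in $\Lambda$ but grow with the dimension. In minimization, diagonal preconditioners can be learned with guarantees [5]. For monotone equations, quasi-Newton methods have global rates whose improvement over the extragradient rate depends on the dimension and on smoothness of the Jacobian [6]. In bilinear games, Karmarkar, O'Carroll, and Sidford [7] save evaluations by learning a part of the matrix whenever a smoothness test fails. Recent work also treats diagonal metrics for equilibrium problems [8] and gains from a known mismatch between the feasible set and the smoothness norm [9].

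We answer both questions, up to logarithms, for nonlinear monotone variational inequalities with $k$ stiff directions. If the metric is known, these directions *add* about $k$ evaluations. The same holds for an unknown metric in optimization and in affine problems (Section 1). For general monotone operators with an unknown metric, they *multiply* the cost by about $k$. Section 2 attains this bound in every dimension, and Section 3 shows that no deterministic method improves on it in the range stated above. Thus the analogy with optimization fails, and the loss can be quadratic. To our knowledge, neither this separation nor the matching upper bound has appeared before.

Only evaluations of the operator are counted, and auxiliary convex programs are assumed to be solved exactly. The lower bounds are not claimed for randomized methods, for methods that evaluate Jacobians, or for the subclass of saddle-point problems.

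## 1. Variable-Metric Extra-Proximal Method with Space Dilation

**1.** We seek a point $v_*$ such that
$$v_*\in W,\qquad \Phi(v_*,v_*)\leqslant\Phi(v_*,w)\quad\forall w\in W,\qquad \Phi(v,w)=\langle F(v),w\rangle. \tag{1}$$
Throughout, $W$ is a nonempty convex compact subset of $\{w\in E^n:\|w\|\leqslant R\}$, and $F:E^n\to E^n$ is monotone. Monotonicity is the skew-symmetry condition of [1] for this $\Phi$. The error of a point $v\in W$ is the usual gap
$$\rho(v)=\max_{w\in W}\langle F(w),v-w\rangle .$$

Write $\|x\|_H^2=\langle Hx,x\rangle$. We call a symmetric positive definite matrix $H$ a *Lipschitz metric* of $F$ if
$$\|F(x)-F(y)\|_{H^{-1}}\leqslant\|x-y\|_H\quad\forall x,y\in E^n. \tag{2}$$
This means that the change of variables $x\mapsto H^{1/2}x$ gives a problem with Lipschitz constant 1. Any matrix $H'\succeq H$ is then also a Lipschitz metric.

Fix an integer $k\geqslant1$ and numbers $0<\lambda\leqslant\Lambda$ and $0<\varepsilon\leqslant\lambda R^2$. Let $\mathcal H$ be the set of symmetric positive definite matrices of norm at most $\Lambda$ that have at most $k$ eigenvalues greater than $\lambda$. Let $\mathcal F$ be the set of monotone operators that have a Lipschitz metric in $\mathcal H$ and satisfy $\|F(0)\|\leqslant\Lambda R$. Put
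$$\tau=\lambda R^2/\varepsilon,\qquad \ell=\ln(3k\Lambda R^2/\varepsilon).$$
All methods may use $W,R,k,\lambda,\Lambda,\varepsilon$. The letters $c,C$, with or without subscripts, denote positive absolute constants. The matrix $H\vee\lambda$ is obtained from $H$ by raising all eigenvalues below $\lambda$ to $\lambda$.

Our methods evaluate $F$ only in $W$ and share a stopping rule. Let
$$\Omega=\{w\in W:\ \langle F(x),x-w\rangle>\varepsilon\ \text{ for every point } x \text{ evaluated so far}\}. \tag{3}$$
We stop when $\Omega$ is empty. The minimax theorem then gives a probability vector $\pi$ on the evaluated points $x_i$ such that $\sum\pi_i\langle F(x_i),x_i-w\rangle\leqslant\varepsilon$ on $W$. By monotonicity, $\rho(\sum\pi_ix_i)\leqslant\varepsilon$. This is an accuracy certificate in the sense of [4].

**2.** Both methods choose their centers as follows. Fix a convex compact set $V$, a point $x^0$, and $\sigma>0$. Given points $v_1,\dots,v_t$ and nonzero vectors $g_1,\dots,g_t$, where $t\geqslant0$, solve
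$$\begin{gathered}J(v,M)=\sigma^{-2}\|v-x^0\|^2-\ln\det M\to\min,\\ v\in V,\qquad 0\prec M\preceq I,\qquad \sigma\|g_i\|_M\leqslant\langle g_i,v_i-v\rangle,\quad i=1,\dots,t.\end{gathered} \tag{4}$$
The first component of the solution is $v_{t+1}$. Problem (4) is convex in $(v,M^{1/2})$ and has a solution whenever it is feasible. It modifies the inscribed-ellipsoid rule [3] by bounding the semiaxes and penalizing movement of the center. These two changes remove the dimension from the estimates.

**3.** Choose $\lambda_0>0$ and an initial matrix $G\succeq\lambda_0I$. In (4) take $V=W$, $x^0=0$, $\sigma^2=2\varepsilon/\lambda_0$. At the center $v=v_t$ compute the prediction
$$u=\operatorname*{Argmin}_{w\in W}\Big\{\tfrac12\|w-v\|_G^2+\Phi(v,w)\Big\},\qquad a=F(u)-F(v). \tag{5}$$
If $\|a\|_{G^{-1}}>\|u-v\|_G$, perform a space dilation in the sense of Shor [10],
$$G\leftarrow G+aa^{T}/\|a\|_{G^{-1}}^2, \tag{6}$$
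and repeat (5). Otherwise complete the step by computing
$$y=\operatorname*{Argmin}_{w\in W}\Big\{\tfrac12\|w-v\|_G^2+\Phi(u,w)\Big\},\qquad g_t=G(v-y). \tag{7}$$
The matrix $G$ is retained for the next step. The alternation between successful steps and informative failures is in the spirit of [7].

**Theorem 1.1.** *Suppose that one of the following conditions holds:*

1. *A Lipschitz metric $H\in\mathcal H$ of $F$ is given, $\lambda_0=\lambda$, and initially $G=H\vee\lambda$.*
2. *$F(v)=\nabla f(v)+Av+b$, where $f$ is convex, $A$ is a monotone linear operator, and each of $\nabla f$, $A$ has a Lipschitz metric in $\mathcal H$. Neither the decomposition nor the metrics are given, $\lambda_0=16\lambda$, and initially $G=\lambda_0I$.*

*Then method (4)–(7) finds a point $v\in W$ with $\rho(v)\leqslant\varepsilon$ after at most*
$$C\big(\tau+k\ln(\Lambda/\lambda)\big)$$
*evaluations of $F$.*

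**Proof.** We begin with a property of rule (4). Its proof adapts the classical volume argument for inscribed ellipsoids [3].

**Lemma 1.1.** *Let $v_1,\dots,v_t$ be generated by rule (4), with arbitrary nonzero $g_1,\dots,g_t$. Then every pair feasible in (4) satisfies $J(v,M)\geqslant t/5$.*

*Proof of the lemma.* We may take $\sigma=1$ and $x^0=0$. Since $J\geqslant0$, it suffices to show that each constraint raises the minimum by at least $1/5$.

Let $(v,M)$, with $v=v_t$, be optimal for $t-1$ constraints. Let $(v',M')$ be feasible for $t$ constraints. Put
$$\Delta=J(v',M')-J(v,M),\quad d=v-v',\quad \bar v=\tfrac12(v+v'),$$
$$X=M^{1/2},\qquad S=(X^{-1}M'X^{-1})^{1/2},$$
and let $s$ be the least eigenvalue of $S$. Then $\|g\|_M=\|Xg\|$ and $\|g\|_{M'}=\|SXg\|$. We compare $(v,M)$ with two competitors centered at $\bar v$.

First, the matrix $M_1=\frac14X(I+S)^2X$ satisfies $\|g\|_{M_1}\leqslant\frac12(\|g\|_M+\|g\|_{M'})$ for all $g$. Hence $(\bar v,M_1)$ is feasible for $t-1$ constraints. If $s_j$ are the eigenvalues of $S$, then
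$$\det M_1=(\det M\det M')^{1/2}\prod_j\frac{(1+s_j)^2}{4s_j}.$$
Every factor in the product is at least 1, so optimality of $(v,M)$ gives
$$\frac\Delta2\geqslant\ln\frac{(1+s)^2}{4s}. \tag{8}$$

Second, let $\bar M=XSX$. Then $\det\bar M=(\det M\det M')^{1/2}$ and $\|g\|_{\bar M}^2\leqslant\|g\|_M\|g\|_{M'}$. In particular $\bar M\preceq I$, and for $i<t$,
$$\|g_i\|_{\bar M}^2\leqslant\langle g_i,v_i-v\rangle\langle g_i,v_i-v'\rangle=\langle g_i,v_i-\bar v\rangle^2-\tfrac14\langle g_i,d\rangle^2 .$$
Thus $\bar M+\frac14dd^T$ satisfies the first $t-1$ constraints at $\bar v$. At most one of its eigenvalues exceeds 1, and that eigenvalue is at most $1+\frac14\|d\|^2$. Lowering it to 1 gives a feasible matrix and decreases the logarithm of the determinant by at most $\frac14\|d\|^2$. This loss is offset by the identity $\|\bar v\|^2=\frac12(\|v\|^2+\|v'\|^2)-\frac14\|d\|^2$. Therefore
$$\frac\Delta2\geqslant\ln\Big(1+\tfrac14\|d\|^2_{\bar M^{-1}}\Big).$$
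The last constraint reads $\|g_t\|_{M'}\leqslant\langle g_t,d\rangle$, so $\|d\|_{M'^{-1}}\geqslant1$. Since $M'\succeq s\bar M$, we obtain
$$\frac\Delta2\geqslant\ln\Big(1+\frac s4\Big). \tag{9}$$
Using (8) for $s\leqslant\frac12$ and (9) for $s\geqslant\frac12$ gives $\Delta\geqslant2\ln\frac98>\frac15$. The lemma is proved.

Now consider a completed step. The optimality conditions in (7) and (5) give, for $w\in W$,
$$\langle F(u),y-w\rangle\leqslant\langle g_t,y-w\rangle,\qquad \langle F(v),u-y\rangle\leqslant\langle G(v-u),u-y\rangle .$$
Adding these and the bound $\langle a,u-y\rangle\leqslant\frac12\|u-v\|_G^2+\frac12\|u-y\|_G^2$, we find
$$\langle F(u),u-w\rangle\leqslant\langle g_t,v_t-w\rangle-\tfrac12\|g_t\|^2_{G^{-1}} . \tag{10}$$
Dilations only increase $G$, so (10) remains true with any later value of $G$. If $\Omega$ contains a point $w$ after $t$ steps, then
$$\langle g_i,v_i-w\rangle>\varepsilon+\tfrac12\|g_i\|^2_{G^{-1}}\geqslant\sqrt{2\varepsilon}\,\|g_i\|_{G^{-1}},\qquad i\leqslant t .$$
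Thus $g_i\neq0$ and the pair $(w,\lambda_0G^{-1})$ is feasible in (4). The next step is therefore defined, and Lemma 1.1 gives
$$t\leqslant\frac{5\lambda_0R^2}{2\varepsilon}+5\ln\det(G/\lambda_0). \tag{11}$$

Under condition 1, inequality (2) excludes dilations, and $\ln\det(G/\lambda_0)\leqslant k\ln(\Lambda/\lambda)$. The assertion follows.

Under condition 2, each dilation doubles $\det G$ and costs one evaluation. It remains to bound the number of dilations.

Let $P$ be the spectral projector of the Lipschitz metric of $A$ onto the eigenvalues above $\lambda$. Then $\|(I-P)A(I-P)\|\leqslant\lambda$, so at most $2k$ singular values of $A$ exceed $\lambda$. Let $H\in\mathcal H$ be the Lipschitz metric of $\nabla f$, and set
$$Q=H+AA^T/\lambda .$$
This matrix has at most $3k$ eigenvalues above $2\lambda$, and $\|Q\|\leqslant2\Lambda^2/\lambda$.

At a dilation write $h=u-v$ and $a=a_1+Ah$. Cocoercivity of a smooth convex gradient gives $\|a_1\|^2_{H^{-1}}\leqslant\langle a_1,h\rangle\leqslant\langle a,h\rangle$. For every $z$,
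$$\langle a,z\rangle\leqslant\|a_1\|_{H^{-1}}\|z\|_H+\|h\|\,\|A^Tz\|\leqslant\big(\langle a,h\rangle+\lambda\|h\|^2\big)^{1/2}\|z\|_Q .$$
Since $\|h\|_G<\|a\|_{G^{-1}}$ and $G\succeq\lambda I$, it follows that $\|a\|^2_{Q^{-1}}\leqslant2\|a\|^2_{G^{-1}}$.

Put $\tilde Q=(8Q)\vee\lambda_0$ and
$$\Theta(G)=\ln\det(G+\tilde Q-\lambda_0I)-\ln\det G\geqslant0 .$$
Initially $\Theta\leqslant6k\ln(\Lambda/\lambda)$. Since $G+\tilde Q-\lambda_0I\succeq8Q$, each dilation changes $\Theta$ by at most $\ln\frac54-\ln2<0$. Hence there are at most $Ck\ln(\Lambda/\lambda)$ dilations, and (11) completes the proof. Q.E.D.

## 2. Method for a General Monotone Operator with an Unknown Metric

Now let $F\in\mathcal F$ be arbitrary. The vector $a$ in (6) may be almost orthogonal to every stiff direction, so the preceding count of dilations is unavailable. We instead solve the problem on a sequence of small balls. Put
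$$N=\lceil C_1k\ell\rceil,\qquad r^2=\frac{c_1\varepsilon}{\lambda\ell},\qquad \sigma^2=\frac{20r^2}{N}, \tag{12}$$
and let $x^0$ initially be the projection of the origin onto $W$. One round of the method consists of two operations:

* Starting with no constraints, apply rule (4) with $V=\{w\in W:\|w-x^0\|\leqslant r\}$ and $g_i=F(v_i)$ until $\Omega\cap V$ is empty.
* If $\Omega$ is empty, stop. Otherwise replace $x^0$ by its projection onto the closure of $\Omega$.

**Theorem 2.1.** *Suppose that the following conditions hold:*

1. *$F\in\mathcal F$, and no Lipschitz metric is given.*
2. *In (12), $C_1$ is a sufficiently large absolute constant, and $c_1\leqslant1$ is a sufficiently small one.*

*Then the method finds a point $v\in W$ with $\rho(v)\leqslant\varepsilon$ after at most $Ck\tau\ell^2$ evaluations of $F$.*

**Proof.** By enlarging the metric we may assume that $H=\lambda(I-P)+\Lambda P$, where $P$ is an orthogonal projector of rank at most $k$. We need two lemmas. The first is a variant of the transportation formula for monotone operators [11].

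**Lemma 2.1.** *Let $\pi$ be a probability vector, $\bar x=\sum\pi_ix_i$, and $\bar g=\sum\pi_iF(x_i)$. Then*
$$\|\bar g-F(\bar x)\|^2_{H^{-1}}\leqslant4\sum\pi_i\langle F(x_i),x_i-\bar x\rangle .$$

*Proof of the lemma.* Denote the sum on the right by $E$. For every $h$, monotonicity and (2) give
$$0\leqslant\sum\pi_i\langle F(x_i)-F(\bar x+h),x_i-\bar x-h\rangle\leqslant E-\langle\bar g-F(\bar x),h\rangle+\|h\|_H^2 .$$
Take $h=\frac12H^{-1}(\bar g-F(\bar x))$. The lemma is proved.

**Lemma 2.2.** *Each round uses at most $N$ evaluations.*

*Proof of the lemma.* As long as $\Omega\cap V\neq\varnothing$, the vectors $g_i$ are nonzero and (4) is feasible. Suppose that some $w\in\Omega\cap V$ remains after $N$ evaluations. We construct a feasible pair with $J<N/5$, which contradicts Lemma 1.1.

Put $s_i(y)=\langle g_i,v_i-y\rangle$, so that $s_i(w)>\varepsilon$. Let $x$ maximize $\sum_{i=1}^N\ln s_i$ over the part of $V$ where all $s_i$ are positive. Write $s_i=s_i(x)$ and $a_i=g_i/s_i$. The optimality condition is
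$$\sum_i\frac{s_i(y)}{s_i}-N=\sum_i\langle a_i,x-y\rangle\leqslant0\quad\forall y\in V. \tag{13}$$
Taking $y=w$ gives
$$\gamma:=\frac{N}{\sum_i1/s_i}\geqslant\varepsilon,\qquad s_i\geqslant\frac\varepsilon N .$$
The numbers $\pi_i=\gamma/(Ns_i)$ form a probability vector.

Let $B$ be the matrix with columns $a_i$. We show that $B$ is close to a matrix of rank $2k+1$. Let $\Pi$ be the orthogonal projector in $E^N$ onto the subspace of vectors $\theta$ such that
$$\sum\theta_i\pi_i=0,\qquad P\sum\theta_i\pi_iv_i=0,\qquad P\sum\theta_i\pi_ig_i=0 . \tag{14}$$
This subspace has codimension at most $2k+1$. Take $\theta$ in it with $\|\theta\|_\infty\leqslant1$. Then $\pi_i^\pm=\pi_i(1\pm\theta_i)$ are probability vectors. Put
$$x^\pm=\sum\pi_i^\pm v_i\in V,\qquad \bar g=\sum\pi_ig_i,\qquad z=\sum\theta_i\pi_ig_i=\frac\gamma NB\theta .$$
By (13), $\langle\bar g,x-x^\pm\rangle\leqslant0$. Hence
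$$\sum\pi_i^\pm\langle g_i,v_i-x^\pm\rangle=\sum\pi_i^\pm s_i+\langle\bar g\pm z,x-x^\pm\rangle\leqslant2\gamma+2r\|z\| .$$
By (14), both $z$ and $x^+-x^-$ lie in $\ker P$, where $H=\lambda I$. Apply Lemma 2.1 and (2) to the three terms of
$$2z=\big(\bar g+z-F(x^+)\big)+\big(F(x^+)-F(x^-)\big)+\big(F(x^-)-\bar g+z\big).$$
This yields $\|z\|\leqslant\lambda r+2\sqrt{2\lambda(\gamma+r\|z\|)}$. Squaring and using $\lambda r^2\leqslant\varepsilon\leqslant\gamma$, we get
$$\|z\|^2\leqslant32\lambda\gamma+260\lambda^2r^2\leqslant300\lambda\gamma .$$
Consequently, every $\theta$ satisfying (14) obeys
$$\|B\theta\|^2\leqslant\frac{300\lambda N^2}{\varepsilon}\|\theta\|_\infty^2 .$$

Substitute $\theta=\Pi\xi$, where $\xi$ is a standard Gaussian vector. Each $\theta_i$ has variance at most 1, so $\mathbb E\,e^{\theta_i^2/4}\leqslant\sqrt2$. Jensen's inequality gives $\mathbb E\|\theta\|_\infty^2\leqslant4\ln 2N$. Therefore, in the Frobenius norm,
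$$\|B\Pi\|_{\mathrm F}^2\leqslant1200\,\lambda N^2\varepsilon^{-1}\ln2N . \tag{15}$$
Since $B(I-\Pi)$ has rank at most $2k+1$, the same bound holds for the sum of the squared singular values of $B$ after the first $2k+1$. Also, $\|g_i\|\leqslant2\Lambda R$ gives $\|B\|^2\leqslant N(2\Lambda RN/\varepsilon)^2$.

Take $M=(I+\sigma^2BB^T)^{-1}$. Then $M\preceq I$ and $\sigma\|a_i\|_M\leqslant1$, so $(x,M)$ is feasible in (4). Using (12), (15), and $r\leqslant R$, we obtain
$$J(x,M)\leqslant\frac N{20}+(2k+1)\ln\Big(1+80N^2\big(\Lambda R^2/\varepsilon\big)^2\Big)+24000\,c_1N\frac{\ln2N}{\ell}.$$
The second term is at most $Ck(\ell+\ln C_1)$, which is at most $N/20$ for large $C_1$. With $C_1$ fixed we have $\ln2N\leqslant C\ell$, so the third term is at most $N/20$ for small $c_1$. Thus $J(x,M)<N/5$. The lemma is proved.

It remains to count the rounds. At the end of a round the convex set $\Omega$, if nonempty, is at distance at least $r$ from $x^0$. The projection therefore decreases $\|x^0-w\|^2$ by at least $r^2$ for every $w\in\Omega$. Initially $\|x^0-w\|\leqslant R$, and $\Omega$ only shrinks. Hence there are at most $1+R^2/r^2\leqslant C\tau\ell$ rounds, each with at most $N\leqslant Ck\ell$ evaluations. Q.E.D.

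## 3. Lower Bounds for Known and Unknown Metrics

**1.** A *deterministic method* chooses each evaluation point in $E^n$, and its final answer in $W$, as an arbitrary function of the values of $F$ already received. It may build any metrics from these values and solve any auxiliary problems. In particular, the definition covers deterministic quasi-Newton, space-dilation, and extra-proximal iterations that use only values of $F$.

**Theorem 3.1.** *Suppose that the following conditions hold:*

1. *$W=\{w\in E^n:\|w\|\leqslant R\}$, $\tau\geqslant200$, $n\geqslant4k\tau$, and $\Lambda\geqslant150k^2\tau\lambda$.*
2. *A deterministic method returns a point $v\in W$ with $\rho(v)\leqslant\varepsilon$ for every $F\in\mathcal F$, using at most $T$ evaluations.*

*If the method is supplied with a Lipschitz metric $H\in\mathcal H$ of $F$, and succeeds for every such pair $(F,H)$, then*
$$T\geqslant c(k+\tau). \tag{16}$$
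*If no metric is supplied, then*
$$T\geqslant\frac{c\,k\tau}{\ln^2(k\tau)} . \tag{17}$$

**Proof.** To prove (17), we run the method on a hard affine operator whose Lipschitz constant is nearly $k\lambda$. We then show that all the answers it received are also values of an operator in $\mathcal F$.

The first lemma is the usual resisting-oracle argument [12], applied to a shift operator of the kind used in [13].

**Lemma 3.1.** *Let $L>0$ and $n\geqslant3T+3$. For every deterministic method on the ball $W$ that makes $T$ evaluations, there is an operator $F_0(x)=LA(x-x_*)$ such that $\|x_*\|=R/2$, $\|A\|\leqslant1$, $A^{-1}=I+K$ with $K^T=-K$, and the answer $v$ satisfies*
$$\langle F_0(w),v-w\rangle\geqslant\frac{LR^2}{96(T+1)} \tag{18}$$
*for some $w\in W$. The evaluation points and $v,w,x_*$ lie in a subspace $X$ of dimension at most $3T+3$ that is invariant under $A$ and $K$.*

*Proof of the lemma.* Put $d=2T+2$. For orthonormal $e_1,\dots,e_d$, define an orthogonal operator $U$ by $Ue_j=e_{j+1}$ for $j<d$, $Ue_d=-e_1$, and $U=-I$ on the orthogonal complement of these vectors. Set
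$$A=\tfrac12(I-U),\qquad x_*=\beta\sum e_j,\qquad \beta=R/(2\sqrt d).$$
Then $Ax_*=\beta e_1$, the operator $K=(I+U)(I-U)^{-1}$ is skew-symmetric, and $\|A^{-1}\|=1/\sin\frac{\pi}{2d}\leqslant d$.

After the method chooses its $t$-th point $x_t$, choose $e_t$ orthogonal to $x_1,\dots,x_t$ and $e_1,\dots,e_{t-1}$. Since all later $e_j$ will also be orthogonal to $x_t$, the value $F_0(x_t)$ is determined by $e_1,\dots,e_t$. After the answer $v$ is returned, choose the remaining $e_j$ orthogonal to all the points $x_t$ and to $v$. Let $X$ be the span of all these vectors.

The vector $D=v-x_*$ satisfies $\|D\|\leqslant3R/2$ and $\|D\|^2\geqslant(d-T)\beta^2\geqslant R^2/8$. The point $w=x_*+A^{-1}D/(3d)$ therefore belongs to $W\cap X$, and
$$\langle F_0(w),v-w\rangle=\frac L{3d}\Big(1-\frac1{3d}\Big)\|D\|^2\geqslant\frac{LR^2}{48d}.$$
The lemma is proved.

The second lemma is the main step. It shows that $k$ additional variables can reproduce finitely many values of $F_0$ while reducing the Lipschitz constant by a factor of nearly $k$ on a subspace of codimension $k$.

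**Lemma 3.2.** *Let $m\geqslant3$, let $X$ be a Euclidean space with $\dim X\leqslant m$, and let $x_*,x_1,\dots,x_m\in X$. Let $A$ be an operator on $X$ with $\|A\|\leqslant1$ and $A^{-1}=I+K$, $K^T=-K$. Put $\kappa=C_2(\ln m)^2/k$, where $C_2\geqslant1$ is a sufficiently large absolute constant.*

*Then there are a linear map $\Gamma:X\to E^k$ with $\|\Gamma\|^2\leqslant2+\kappa m$ and a monotone operator $F_1$ on $X\times E^k$ such that*
$$F_1(x_i,0)=\big(A(x_i-x_*),0\big),\qquad i=1,\dots,m,$$
*and $F_1$ has the Lipschitz metric*
$$\|(x,\xi)\|^2_{H_1}=2\kappa\|x\|^2+\frac{32}{\kappa}\|\xi+\Gamma Ax\|^2. \tag{19}$$

*Proof of the lemma.* Put $g_i=A(x_i-x_*)$, so that
$$x_i-x_*=g_i+Kg_i . \tag{20}$$
Let $B$ be a matrix whose columns are an orthonormal basis of $X$ and the unit vectors $(g_i-g_j)/\|g_i-g_j\|$, $g_i\neq g_j$. Repeat columns so that their number is $q=2m^2$. With $p=1+1/\ln q$, define a norm on $X$ by
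$$\|g\|_*=\min\{\|\theta\|_p:\ B\theta=g\}.$$
Then $\|g_i-g_j\|_*\leqslant\|g_i-g_j\|$ and $\|g\|_*\leqslant\sqrt m\,\|g\|$.

We use two known facts. First, for $1<p\leqslant2$ the function $\frac12\|\cdot\|_p^2$ is strongly convex with modulus $p-1$ in the norm $\|\cdot\|_p$ [14]. Applying this to minimizing preimages shows that $\frac12\|\cdot\|_*^2$ has the same property in the norm $\|\cdot\|_*$.

Second, let $\Gamma$ have $k$ rows and independent $N(0,1/k)$ entries, and let $\zeta$ be a standard Gaussian vector in $X$. For every bounded set $Z\subset X$, the matrix deviation inequality [15, Theorem 9.1.1] states that
$$\mathbb E\sup_{g\in Z}\big|\,\|\Gamma g\|-\|g\|\,\big|\leqslant\frac C{\sqrt k}\,\mathbb E\sup_{g\in Z}|\langle\zeta,g\rangle| .$$
Take for $Z$ the unit ball of $\|\cdot\|_*$. Since $\|\theta\|_1\leqslant e\|\theta\|_p$, the right-hand side is at most $C\sqrt{(\ln q)/k}$. For large $C_2$ we can therefore fix $\Gamma$ such that
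$$\big(\|\Gamma g\|-\|g\|\big)^2\leqslant\tfrac12\kappa(p-1)\|g\|_*^2\quad\forall g\in X.$$
It follows that $\|\Gamma\|^2\leqslant2+\kappa m$ and
$$\|g\|^2\leqslant2\|\Gamma g\|^2+\kappa(p-1)\|g\|_*^2 . \tag{21}$$

Now define
$$\varphi(g)=\max_i\Big\{\langle g_i,g\rangle-\tfrac12\|g_i\|^2+\tfrac12\|g-g_i\|_*^2\Big\}.$$
This function is strongly convex with modulus $p-1$ in the norm $\|\cdot\|_*$. At $g=g_j$ every term is at most $\frac12\|g_j\|^2$, with equality for $i=j$. Hence
$$g_j\in\partial\varphi(g_j). \tag{22}$$

On $X\times E^k$ consider the operator
$$\mathcal M(g,h)=\Big(\partial\varphi(g)+Kg-\Gamma^Th,\ \ \Gamma g+\frac\kappa8h\Big).$$
It is the sum of a skew-symmetric linear operator and the subdifferential of a finite strongly convex function. It is therefore maximal monotone and strongly monotone. Consequently $\mathcal M^{-1}$ is single-valued, monotone, and defined everywhere.

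Let $(x,\eta)$ be the difference of two arguments of $\mathcal M^{-1}$, and let $(g,h)$ be the difference of the corresponding values. Then
$$\Gamma g=\eta-\frac\kappa8h,\qquad \langle x,g\rangle+\langle\eta,h\rangle\geqslant(p-1)\|g\|_*^2+\frac\kappa8\|h\|^2 .$$
The first relation and (21) give
$$\frac1\kappa\|g\|^2\leqslant\frac4\kappa\|\eta\|^2+\frac\kappa{16}\|h\|^2+(p-1)\|g\|_*^2 .$$
Combining this with the second relation, we obtain
$$\frac1\kappa\|g\|^2+\frac\kappa{16}\|h\|^2\leqslant\frac4\kappa\|\eta\|^2+\langle x,g\rangle+\langle\eta,h\rangle . \tag{23}$$
Let $H_0=\operatorname{diag}(\kappa I,16\kappa^{-1}I)$, $\alpha=\|(g,h)\|_{H_0^{-1}}$, and $\omega=\|(x,\eta)\|_{H_0}$. By (23), $\alpha^2\leqslant\omega^2/4+\alpha\omega$, so $\alpha\leqslant2\omega$. Thus $2H_0$ is a Lipschitz metric of $\mathcal M^{-1}$.

Finally, put $S(x,\xi)=(x,\xi+\Gamma Ax)$ and
$$F_1(x,\xi)=S^T\mathcal M^{-1}\big(S(x-x_*,\xi)\big).$$
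This operator is monotone and has the Lipschitz metric $2S^TH_0S$, which is (19). By (20) and (22),
$$S(x_i-x_*,0)=(g_i+Kg_i,\Gamma g_i)\in\mathcal M(g_i,0).$$
Hence $F_1(x_i,0)=S^T(g_i,0)=(g_i,0)$. The lemma is proved.

We now prove (16). Supply the method with $H=\lambda I$. If $T+1<\tau/96$, Lemma 3.1 with $L=\lambda$ gives an error greater than $\varepsilon$. Thus $T+1\geqslant\tau/96$, and in particular $T\geqslant1$.

Next supply the metric that equals $\Lambda I$ on a fixed $k$-dimensional subspace and $\lambda I$ on its orthogonal complement. If $3T+3\leqslant k$, apply Lemma 3.1 with $L=\Lambda$ in that subspace, projecting the evaluation points and the answer onto it. The error is at least $\Lambda R^2/(32k)>\varepsilon$. Thus $T+1>k/3$, and (16) follows.

To prove (17), we may assume that $1\leqslant T<k\tau$. Put $m=3T+3\leqslant6k\tau$, take $\kappa$ from Lemma 3.2, and apply Lemma 3.1 with
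$$L=\lambda/(2\kappa).$$
Since $n\geqslant m+k$, we can write $E^n$ as an orthogonal sum $X\oplus E^k\oplus Y$. Apply Lemma 3.2 to the $T$ evaluation points together with $w$, $0$, and $x_*$, repeating points if necessary. Define
$$F(x,\xi,y)=\big(LF_1(x,\xi),0\big),\qquad H=LH_1\oplus\lambda I .$$

The operator $F$ is monotone and has the Lipschitz metric $H$. On the subspace $\xi+\Gamma Ax=0$, which has codimension $k$, the quadratic form of $H$ is at most $\lambda\|\cdot\|^2$. Thus at most $k$ eigenvalues of $H$ exceed $\lambda$. Since $1/\kappa\leqslant k$,
$$\|H\|\leqslant\lambda\Big(1+\frac{16}{\kappa^2}(3+\kappa m)\Big)\leqslant\lambda(1+48k^2+16km)\leqslant150k^2\tau\lambda\leqslant\Lambda .$$
Also $\|F(0)\|=\|F_0(0)\|\leqslant LR\leqslant\Lambda R$. Hence $F\in\mathcal F$.

The operators $F$ and $F_0$ agree at all evaluation points, so the method returns the same answer $v$ for both. They also agree at $w$. By (18),
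$$\varepsilon\geqslant\rho(v)\geqslant\langle F(w),v-w\rangle\geqslant\frac{\lambda R^2}{192\kappa(T+1)} .$$
Therefore $T+1\geqslant k\tau/(192C_2\ln^2m)$, which implies (17). Q.E.D.

**2.** Let $N_{\rm known}$ and $N_{\rm unknown}$ be the least worst-case numbers of evaluations with which a deterministic method attains accuracy $\varepsilon$ on $\mathcal F$, with and without a supplied metric. Under condition 1 of Theorem 3.1, the three theorems give
$$c(k+\tau)\leqslant N_{\rm known}\leqslant C(k\ell+\tau),\qquad c\,\frac{k\tau}{\ell^2}\leqslant N_{\rm unknown}\leqslant Ck\tau\ell^2 .$$

For example, take $\tau=k\geqslant200$, $\Lambda=150k^3\lambda$, and $n\geqslant4k^2$. With the metric supplied, $O(k\ln k)$ evaluations suffice. The same number suffices without the metric if $F$ is a gradient or is affine. For general $F\in\mathcal F$, every deterministic method that is not given the metric needs at least $ck^2/\ln^2k$ evaluations in the worst case.
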